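\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\unif}{\pi_{\mathrm{unif}}}
\newcommand{\otil}{\widetilde{O}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of $T^{2/3}$ Regret for Adversarial Low-Rank MDPs\\ with Unknown Transition and Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Mhammedi, Wei and Zimmert (2024) showed that $\mathrm{poly}(d,A,H)\,T^{2/3}$ regret is achievable in low-rank MDPs with unknown transitions, adversarial linear losses and bandit feedback. Here $d$ is the rank, $A$ the number of actions, $H$ the horizon and $T$ the number of episodes. Their model-based and model-free bounds each rest on a reward-free exploration theorem from earlier work. We obtain both bounds, with no worse dependence on any parameter, from one new algorithm with an elementary analysis. The algorithm represents every policy as a signed mixture of a few others and checks the coefficients by comparing empirical feature averages. It learns no model, representation, occupancy measure or policy cover. The proof consists of Hoeffding's inequality, a telescoping sum, the pigeonhole principle and the standard bound for exponential weights.
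\end{abstract}

\section{Introduction}

In a low-rank Markov decision process (MDP), the transition kernel factors as $P(x'\mid x,a)=\phi^\star(x,a)^\top\mu^\star(x')$ for two unknown $d$-dimensional maps. A \emph{model-free} learner is given a finite class $\Phi$ containing $\phi^\star$. A \emph{model-based} learner is also given a class $\Upsilon$ containing $\mu^\star$. Exploration is usually handled by learning a representation along the way \citep{agarwal2020,modi2024,cheng2023,mhammedi2023}.

\citet{zhao2023} introduced adversarial losses to this setting, under full information. \citet{liu2024} gave the first guarantees for bandit feedback with unknown transitions. Their main result, and the subject of this paper, is that $T^{2/3}$ regret is achievable. Their proof first invokes the exploration theorem of \citet{cheng2023} in the model-based case, or that of \citet{mhammedi2023} in the model-free case. The latter case also needs a regression-constrained program that estimates the occupancies of all policies. The proof then analyzes an inverse-covariance loss estimator, controlled by an optimal design, policy smoothing and a bonus. \citet{liu2025a} later improved the model-based rate to $\sqrt T$ through the decision-estimation coefficient (DEC). To our knowledge, the original proof remains the only one that covers a model-free learner with unknown loss features.

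We give a proof that uses none of these components. Table~\ref{tab:comparison} compares the bounds, and Appendix~\ref{app:related} discusses earlier work and the ideas we borrow.

\begin{table}[t]
\centering\small
\caption{Regret under bandit feedback and unknown transitions, omitting logarithms of $d,H,A,T,|\Phi|,|\Upsilon|$. None of these algorithms is known to be computationally efficient.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Result} & \textbf{Type} & \textbf{Regret} & \textbf{Exploration rests on}\\
\hline
\multicolumn{4}{|l|}{\emph{Arbitrary losses, against a finite policy class $\Pi$}}\\
\hline
\citet[Thm.~3.2]{liu2024} & Model-based & $d^2H^3A(d^2+A)T^{2/3}\log|\Pi|$ & \citet{cheng2023}\\
Theorem~\ref{thm:main} & Model-free & $d^2H^3A^{2/3}T^{2/3}\log^{1/3}|\Pi|$ & Pigeonhole principle\\
\hline
\multicolumn{4}{|l|}{\emph{Linear losses, against all Markov policies}}\\
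\hline
\citet[Cor.~3.1]{liu2024} & Model-based & $d^3H^3A(d^2+A)T^{2/3}$ & \citet{cheng2023}\\
\citet{liu2025a} & Model-based & $\mathrm{poly}(d,A,H)\sqrt T$ & A bound on the DEC\\
\citet[Thm.~D.1]{liu2024} & Model-free & $d^8H^6AT^{2/3}$ & \citet{mhammedi2023}\\
Corollary~\ref{cor:linear} & Model-free & $d^{7/3}H^3A^{2/3}T^{2/3}$ & Pigeonhole principle\\
\hline
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{$T^{2/3}$ regret for arbitrary losses and a finite policy class (Theorem~\ref{thm:main}).}
This implies the bound in Theorem~3.2 of \citet{liu2024} and removes its need for $\Upsilon$. The key is a test of whether a signed mixture of known policies can stand in for a new policy. Correct coefficients pass the test for \emph{every} $\phi\in\Phi$, and any coefficients that pass it for $\phi^\star$ give accurate values. So the learner never has to identify a good feature map.

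\item \textbf{$T^{2/3}$ regret for linear losses with unknown features (Corollary~\ref{cor:linear}).}
Running the same algorithm on a net of greedy policies gives the bounds in both Corollary~3.1 and Theorem~D.1 of \citet{liu2024}. Features are evaluated only at visited states, whereas their Theorem~D.1 needs access to the whole state space.
\end{itemize}

\citet{liu2024} also prove a full-information bound, oracle-efficient $T^{4/5}$ bounds and a lower bound. These are separate results, and we do not reprove them.

\section{Preliminaries}

The MDP has a countable state space $\cX$, an action set $\cA$ of size $A$, horizon $H$, a fixed initial state $x_1$, and unknown kernels $P_1,\dots,P_{H-1}$. A (Markov) policy $\pi$ is a sequence of \emph{decision rules} $\pi_h:\cX\to\Delta(\cA)$, $h\in[H]$. We write $\E^\pi$ for expectation over its trajectory $(x_1,a_1,\dots,x_H,a_H)$. The policy $b\circ_h\pi$ follows $b$ before step $h$ and $\pi$ from step $h$ on. In particular, $b\circ_0\pi=b\circ_1\pi=\pi$. The policy $\unif$ picks actions uniformly.

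An oblivious adversary fixes losses $\ell^t_h:\cX\times\cA\to[0,1]$ for $t\in[T]$ and $h\in[H]$. In episode $t$, the learner runs a policy $\pi^t$ and sees only its trajectory and the losses along it. Values and regret are defined by
\[
V^\pi(\ell)=\sum_{h=1}^H\E^\pi[\ell_h(x_h,a_h)],\qquad
\Reg_T(\pi)=\E\Big[\sum_{t=1}^T\big(V^{\pi^t}(\ell^t)-V^\pi(\ell^t)\big)\Big].
\]
We let $\Reg_T$ be the supremum of $\Reg_T(\pi)$ over all Markov policies. The assumptions below are taken from \citet{liu2024}.

\begin{assumption}[Low-rank MDP]\label{as:lowrank}
For $h<H$ we have $P_h(x'\mid x,a)=\phi^\star_h(x,a)^\top\mu^\star_{h+1}(x')$. For every $h\in[H]$, the maps $\phi^\star_h$ and $\mu^\star_h$ take values in $\R^d$, with $\|\phi^\star_h(x,a)\|\le1$ and $\|\sum_xg(x)\mu^\star_h(x)\|\le\sqrt d$ for all $g:\cX\to[0,1]$.
\end{assumption}

\paragraph{Loss function.} The next assumption is used only in Corollary~\ref{cor:linear}.

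\begin{assumption}[Linear losses]\label{as:loss}
For all $t$ and $h$, there is $g^t_h\in\R^d$ with $\|g^t_h\|\le1$ and $\ell^t_h(x,a)=\phi^\star_h(x,a)^\top g^t_h$.
\end{assumption}

\paragraph{Function approximation.} The following holds in both the model-based and the model-free setting of \citet{liu2024}.

\begin{assumption}[Realizability]\label{as:real}
The learner knows a finite class $\Phi$ with $\phi^\star\in\Phi$ and $\|\phi_h(x,a)\|\le1$ for all $\phi\in\Phi$, $h<H$ and $(x,a)$.
\end{assumption}

\paragraph{Other notation.} Norms are Euclidean unless marked otherwise, and $\otil$ in our bounds hides logarithms of $d,H,T$. We write $\phi_h(\pi)=\E^\pi[\phi_h(x_h,a_h)]$. For $h<H$ and $g:\cX\to[0,1]$, Assumption~\ref{as:lowrank} shows that $\theta=\sum_xg(x)\mu^\star_{h+1}(x)$ satisfies
\begin{equation}\label{eq:linear}
\|\theta\|\le\sqrt d\qquad\text{and}\qquad \E^\pi[g(x_{h+1})]=\theta^\top\phi^\star_h(\pi)\quad\text{for every policy }\pi.
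\end{equation}

\section{A Model-free Algorithm for Adversarial Low-rank MDPs}

\subsection{Arbitrary Losses and a Finite Policy Class}

Let $\Pi$ be a finite policy class, and let $N$ be an upper bound on $\max_h|\{\pi_h:\pi\in\Pi\}|$. One can always take $N=|\Pi|$, and in any case $|\Pi|\le N^H$. We describe the parts of Algorithm~\ref{alg:main} and then state its guarantee.

\paragraph{Signed mixtures of policies.}
We seek a short list $B$ of policies and, for each $\pi\in\Pi$, coefficients $(c_b)_{b\in B}$ summing to one such that $\sum_bc_b\E^b$ can replace $\E^\pi$ on functions of the state. To test a candidate $c$, define
\[
D_h(b,\pi,\phi)=\phi_h(b\circ_h\pi)-\phi_h(b\circ_{h-1}\pi),\qquad 1<h<H.
\]
This is the effect on the step-$h$ features of handing control from $b$ to $\pi$ one step later.

If the mixture reproduces the state distributions of $\pi$, the time of the handover is irrelevant, so $\sum_bc_bD_h(b,\pi,\phi)=0$ for every $\phi$. Conversely, suppose these equations hold for $\phi^\star$. The future depends on step $h$ only through the mean of $\phi^\star_h$, so delaying the handover from $h-1$ to $h$ changes nothing after step $h$. To evaluate $\pi$ at step $k$, we may therefore delay the handover from step $1$ all the way to step $k-1$.

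\paragraph{Exploration phase and certificates.}
To sample $D_h(b,\pi,\phi)$, run $b$ to get a trajectory $(x_s,a_s)_s$, run $b\circ_{h-1}\unif$ to get $(x'_s,a'_s)_s$, and form
\begin{equation}\label{eq:sample}
\sum_a\pi_h(a\mid x_h)\phi_h(x_h,a)\;-\;A\,\pi_{h-1}(a'_{h-1}\mid x'_{h-1})\sum_a\pi_h(a\mid x'_h)\phi_h(x'_h,a).
\end{equation}
By importance weighting, this vector has mean $D_h(b,\pi,\phi)$. The same two episodes serve every $\pi$ and $\phi$. Let $\widehat D_h(b,\pi,\phi)$ be the average of $n$ independent samples.

\begin{definition}[Certificate]
A \emph{certificate} for $\pi$ over $B$ is a vector $c\in[-1,1]^B$ with $\sum_bc_b=1$ and
\[
\Big\|\sum_{b\in B}c_b\widehat D_h(b,\pi,\phi)\Big\|\le2\epsilon\qquad\text{for all }\phi\in\Phi\text{ and }1<h<H.
\]
\end{definition}

The exploration phase repeatedly adds to $B$ a policy that has no certificate.

\paragraph{Online learning phase.}
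The learner then runs exponential weights over $\Pi$, exploring with probability $\epsilon$. An exploratory episode follows a random $b\in B$ and switches to uniform actions at step $k-1$, for a random $k$. The actions at steps $k-1$ and $k$ are reweighted by
\[
w_k(\pi)=\prod_{s=\max\{k-1,1\}}^{k}A\,\pi_s(a_s\mid x_s).
\]
The parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
m=\lceil dH\log_2(10dT)\rceil,\qquad L=\ln(2dmHTN^2|\Phi|),\qquad \epsilon=m\,(A^2L/T)^{1/3},\\
n=\lceil 8dm^2A^2L/\epsilon^2\rceil,\qquad \eta=\epsilon^2/(m^2A^2H).
\end{gathered}
\end{equation}

\begin{algorithm}[t]
\caption{Exponential Weights with Certified Signed Mixtures}\label{alg:main}
\begin{algorithmic}[1]
\State Set the parameters as in \eqref{eq:params}. If $28dH\epsilon>1$, play arbitrarily for all $T$ episodes and stop.
\State Let $B$ be the empty list.
\While{$|B|<m$ and some $b\in\Pi$ has no certificate over $B$}
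\State Append one such $b$ to $B$. For each $1<h<H$, compute $\widehat D_h(b,\cdot,\cdot)$ from $2n$ new episodes.
\EndWhile
\State For each $\pi\in\Pi$, let $c^\pi$ be a certificate over $B$, or $0$ if there is none.
\State Let $T_0$ be the number of episodes used so far.
\For{$t=T_0+1,\dots,T$}
\State Define $p^t(\pi)\propto\exp\big(-\eta\sum_{T_0<i<t}\hat\ell^i(\pi)\big)$ for $\pi\in\Pi$.
\State With probability $1-\epsilon$, run a policy drawn from $p^t$ and set $\hat\ell^t=0$.
\State Otherwise, draw $(b,k)$ uniformly from $B\times[H]$, run $b\circ_{k-1}\unif$, and set
\[
\hat\ell^t(\pi)=\frac{|B|H}{\epsilon}\,c^\pi_b\,w_k(\pi)\,\ell^t_k(x_k,a_k)\qquad\text{for all }\pi\in\Pi.
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:lowrank} and~\ref{as:real}, for arbitrary losses and every $\pi\in\Pi$, Algorithm~\ref{alg:main} satisfies
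\[
\Reg_T(\pi)\le28\,dH^2\epsilon T=\otil\Big(d^2H^3A^{2/3}\,T^{2/3}\log^{1/3}(2N|\Phi|)\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Taking $N=|\Pi|$ gives the bound in Theorem~3.2 of \citet{liu2024}.

\subsection{Linear Losses with Unknown Features}

With linear losses it suffices to compete with greedy policies, as in \citet{liu2024}. Let $\Theta$ be a $(1/T)$-net of the ball of radius $H\sqrt d$ in $\R^d$, with $|\Theta|\le(3H\sqrt d\,T)^d$. Let $\Pi_{\mathrm{lin}}$ consist of the deterministic policies
\[
\pi_h(x)=\argmin_{a\in\cA}\phi_h(x,a)^\top\theta_h,\qquad \phi\in\Phi,\quad\theta_1,\dots,\theta_H\in\Theta,
\]
with ties broken in a fixed order.

\begin{corollary}\label{cor:linear}
Under Assumptions~\ref{as:lowrank}--\ref{as:real}, Algorithm~\ref{alg:main} with $\Pi=\Pi_{\mathrm{lin}}$ and $N=|\Phi||\Theta|$ satisfies
\[
\Reg_T\le\otil\Big(d^2H^3A^{2/3}(d+\log|\Phi|)^{1/3}\,T^{2/3}\Big).
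\]
\end{corollary}

The proof is in Appendix~\ref{app:linear}. This implies the model-based bound $\otil(d^3H^3A(d^2+A)T^{2/3})$ of \citet{liu2024}, whose notation there also hides $\log|\Phi||\Upsilon|$. It also implies their model-free bound $\otil(d^8H^6AT^{2/3}\log|\Phi|)$.

\section{Conclusion}

The $T^{2/3}$ rate for adversarial low-rank MDPs with bandit feedback does not require learning a representation. It is enough to keep adding policies to a list until every policy passes a moment test, and a counting argument keeps the list short. Like the $T^{2/3}$ bandit algorithms of \citet{liu2024}, ours enumerates a policy class. Both of its phases pay for forced exploration, so a model-free $\sqrt T$ bound would need a further idea.

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2020)]{agarwal2020}
A.~Agarwal, S.~Kakade, A.~Krishnamurthy and W.~Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.

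\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1), 2002.

\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch2008}
B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 74(1), 2008.

\bibitem[Chen et~al.(2022)]{chen2022}
J.~Chen, A.~Modi, A.~Krishnamurthy, N.~Jiang and A.~Agarwal. On the statistical efficiency of reward-free exploration in non-linear RL. NeurIPS, 2022. arXiv:2206.10770.

\bibitem[Cheng et~al.(2023)]{cheng2023}
Y.~Cheng, R.~Huang, J.~Yang and Y.~Liang. Improved sample complexity for reward-free reinforcement learning under low-rank MDPs. arXiv:2303.10859, 2023.

\bibitem[Foster et~al.(2021)]{foster2021}
D.~Foster, S.~Kakade, J.~Qian and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

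\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem[Huang et~al.(2023)]{huang2023}
A.~Huang, J.~Chen and N.~Jiang. Reinforcement learning in low-rank MDPs with density features. arXiv:2302.02252, 2023.

\bibitem[Jiang et~al.(2017)]{jiang2017}
N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford and R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

\bibitem[Liu et~al.(2023)]{liu2023}
H.~Liu, C.-Y.~Wei and J.~Zimmert. Towards optimal regret in adversarial linear MDPs with bandit feedback. arXiv:2310.11550, 2023.

\bibitem[Liu et~al.(2024)]{liu2024}
H.~Liu, Z.~Mhammedi, C.-Y.~Wei and J.~Zimmert. Beating adversarial low-rank MDPs with unknown transition and bandit feedback. NeurIPS, 2024. arXiv:2411.06739.

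\bibitem[Liu et~al.(2025a)]{liu2025a}
H.~Liu, C.-Y.~Wei and J.~Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025.

\bibitem[Liu et~al.(2025b)]{liu2025b}
H.~Liu, C.-Y.~Wei and J.~Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.

\bibitem[Liu et~al.(2026)]{liu2026}
H.~Liu, C.-Y.~Wei and H.~Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.

\bibitem[Mhammedi et~al.(2023)]{mhammedi2023}
Z.~Mhammedi, A.~Block, D.~Foster and A.~Rakhlin. Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997, 2023.

\bibitem[Modi et~al.(2024)]{modi2024}
A.~Modi, J.~Chen, A.~Krishnamurthy, N.~Jiang and A.~Agarwal. Model-free representation learning and exploration in low-rank MDPs. \emph{JMLR}, 25, 2024.

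\bibitem[Tao and Vu(2006)]{tao2006}
T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.

\bibitem[Uehara et~al.(2020)]{uehara2020}
M.~Uehara, J.~Huang and N.~Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML, 2020. arXiv:1910.12809.

\bibitem[Uehara et~al.(2022)]{uehara2022}
M.~Uehara, X.~Zhang and W.~Sun. Representation learning for online and offline RL in low-rank MDPs. ICLR, 2022.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Xie and Jiang(2020)]{xie2020}
T.~Xie and N.~Jiang. $Q^\star$ approximation schemes for batch reinforcement learning: A theoretical comparison. arXiv:2003.03924, 2020.

\bibitem[Xu and Zeevi(2023)]{xu2023}
Y.~Xu and A.~Zeevi. Bayesian design principles for frequentist sequential learning. ICML, 2023.

\bibitem[Zhao et~al.(2023)]{zhao2023}
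C.~Zhao, R.~Yang, B.~Wang, X.~Zhang and S.~Li. Learning adversarial low-rank Markov decision processes with unknown transition and full-information feedback. NeurIPS, 2023.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Low-rank MDPs without an adversary.}
Reward-free exploration has been solved both with a model class \citep{agarwal2020,cheng2023} and without one \citep{modi2024,chen2022,mhammedi2023}. Our loop, which collects data from a policy that the current data fail to explain, follows the pattern of \textsc{Olive} \citep{jiang2017} and its reward-free version \citep{chen2022}. Those algorithms maintain a version space of value functions, while ours keeps only feature averages. Expressing occupancies as bounded signed combinations of a few basis elements appears in \citet{xie2020} and \citet{huang2023}, and \citet{mhammedi2023} do the same for expected features. Two consecutive uniform actions are used by \citet{uehara2022}.

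\paragraph{Adversarial MDPs.}
The closest work is \citet{liu2024}. We keep its two-phase structure, its use of exponential weights over a net of greedy policies, and its idea of evaluating one policy by reweighting the roll-ins and actions of others. When the features are known, $\sqrt T$ regret is achievable \citep{liu2023}, even efficiently \citep{liu2026}.

The model-based $\sqrt T$ bound of \citet{liu2025a} has a better rate than ours in that setting. It builds on \citet{foster2021} and \citet{xu2023}. The argument solves a saddle-point problem over distributions on models and policies in each round, bounds its value by the DEC, and then needs a DEC bound for low-rank MDPs. \citet{liu2025b} simplify the saddle-point analysis and extend it to model-free learning with \emph{known} loss features. They note that for low-rank MDPs with unknown loss features their approach scales polynomially in the number of candidate feature maps, and they leave that case to future work.

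\paragraph{Techniques.}
Our certificate is a relative of minimax weight learning \citep{uehara2020}, which validates importance weights by testing flow equations against a class of discriminators. The telescoping in Lemma~\ref{lem:bias} is the one behind the performance difference lemma \citep{kakade2002}. The count in Lemma~\ref{lem:length} is the classical pigeonhole bound for sets with distinct subset sums, also called dissociated sets \citep[see][]{tao2006}. Exploring a spanning set at a fixed rate to get $T^{2/3}$ regret goes back to \citet{awerbuch2008}, and exponential weights with importance-weighted losses to \citet{auer2002}. Our contribution is the test based on $D_h$, which lets these elementary tools replace representation learning.

\section{Proof of Theorem~\ref{thm:main} (Arbitrary Losses)}\label{app:main}

The regret never exceeds $HT$, so we may assume $28dH\epsilon\le1$. By \eqref{eq:params}, we have $L\ge1$, $m\ge H$, $m/\epsilon\le T$, and $m^2A^2L/\epsilon^2=\epsilon T/m\ge1$. Hence $n\le9d\epsilon T/m$, and
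\begin{equation}\label{eq:T0}
T_0\le2nHm\le18\,dH\epsilon T<T.
\end{equation}

\subsection{Bounding the Estimation Error}

Let $\cE$ be the event that $\|\widehat D_h(b,\pi,\phi)-D_h(b,\pi,\phi)\|\le\epsilon/m$ for every $b$ in the final list $B$ and all $\pi\in\Pi$, $\phi\in\Phi$ and $1<h<H$.

\begin{lemma}\label{lem:conc}
The event $\cE$ has probability at least $1-1/T$.
\end{lemma}

\begin{proof}
Given the history at the moment $b$ is appended, the $n$ samples \eqref{eq:sample} are independent and have coordinates in $[-2A,2A]$. By Hoeffding's inequality, a fixed coordinate of $\widehat D_h-D_h$ exceeds $\epsilon/(m\sqrt d)$ in absolute value with probability at most
\[
2\exp\big(-n\epsilon^2/(8dm^2A^2)\big)\le2e^{-L}.
\]
The samples depend on $\pi$ only through $(\pi_{h-1},\pi_h)$. A union bound over $d$ coordinates, $m$ positions in $B$, $H$ steps, $N^2$ pairs of decision rules and $|\Phi|$ feature maps gives failure probability at most $2dmHN^2|\Phi|e^{-L}=1/T$.
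\end{proof}

Since $|B|\le m$, on $\cE$ we have, at every stage of the loop and for all $h,\pi,\phi$,
\begin{equation}\label{eq:conc}
\Big\|\sum_{b\in B}c_b\widehat D_h(b,\pi,\phi)-\sum_{b\in B}c_bD_h(b,\pi,\phi)\Big\|\le\epsilon\qquad\text{for all }c\in[-1,1]^B.
\end{equation}

\subsection{Bounding the Bias Term}

Define
\[
\widehat V^\pi(\ell)=\sum_{k=1}^H\sum_{b\in B}c^\pi_b\,\E^{b\circ_{k-1}\pi}[\ell_k(x_k,a_k)].
\]

\begin{lemma}[Certificates are accurate]\label{lem:bias}
On $\cE$, if $c^\pi$ is a certificate for $\pi$, then $|\widehat V^\pi(\ell)-V^\pi(\ell)|\le3\sqrt d\,H^2\epsilon$ for every loss $\ell$ with values in $[0,1]$.
\end{lemma}

\begin{proof}
Fix $k$ and put $J_h=\sum_bc^\pi_b\,\E^{b\circ_h\pi}[\ell_k(x_k,a_k)]$. The $k$th term of $\widehat V^\pi(\ell)$ is $J_{k-1}$. Since $\sum_bc^\pi_b=1$, the $k$th term of $V^\pi(\ell)$ is $J_0=J_1$.

For $1<h<k$, let $g(x)\in[0,1]$ be the mean of $\ell_k(x_k,a_k)$ when $\pi$ is started from $x$ at step $h+1$. Let $\theta$ be the corresponding vector in \eqref{eq:linear}. Both $b\circ_h\pi$ and $b\circ_{h-1}\pi$ follow $\pi$ from step $h+1$ on, so
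\[
J_h-J_{h-1}=\sum_bc^\pi_b\Big(\E^{b\circ_h\pi}[g(x_{h+1})]-\E^{b\circ_{h-1}\pi}[g(x_{h+1})]\Big)=\theta^\top\sum_bc^\pi_bD_h(b,\pi,\phi^\star).
\]
Because $\phi^\star\in\Phi$, the certificate and \eqref{eq:conc} bound the norm of the last sum by $3\epsilon$. Thus $|J_h-J_{h-1}|\le3\sqrt d\,\epsilon$. Summing over $h$ and $k$ proves the lemma.
\end{proof}

\subsection{Bounding the Length of the List}

\begin{lemma}[Certificates exist]\label{lem:length}
On $\cE$, the loop ends with $|B|<m$. Hence every $\pi\in\Pi$ has a certificate over $B$.
\end{lemma}

\begin{proof}
Suppose that $b_1,\dots,b_m$ are appended, in this order. Let
\[
u_i=\big(1,\phi^\star_1(b_i),\dots,\phi^\star_{H-1}(b_i)\big).
\]
These vectors have at most $dH$ coordinates, each in $[-1,1]$, so their subset sums have coordinates in $[-m,m]$. Cover $[-m,m]$ by at most $8dm/\epsilon+1\le9dT$ intervals of length $\epsilon/(4d)$. This gives at most $(9dT)^{dH}<2^m$ cubes, so two distinct sets $S,S'\subseteq[m]$ have their sums in the same cube.

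Let $j$ be the largest index in exactly one of the two sets, say in $S$. Put $\pi=b_j$, and put $c_i=\mathbb I\{i\in S'\}-\mathbb I\{i\in S\}$ for $i<j$. Then
\begin{equation}\label{eq:relation}
\Big\|u_j-\sum_{i<j}c_iu_i\Big\|_\infty\le\frac{\epsilon}{4d}.
\end{equation}
We show that $c$ is a certificate for $\pi$ over $(b_1,\dots,b_{j-1})$, which contradicts the choice of $b_j$.

The first coordinate in \eqref{eq:relation} is an integer of absolute value less than one, so $\sum_{i<j}c_i=1$. Next, for every $s\in[H]$ and $g:\cX\to[-1,1]$,
\begin{equation}\label{eq:states}
\Big|\sum_{i<j}c_i\E^{b_i}[g(x_s)]-\E^\pi[g(x_s)]\Big|\le2\sqrt d\cdot\sqrt d\,\frac{\epsilon}{4d}=\frac\epsilon2.
\end{equation}
Indeed, for $s=1$ the left side is zero. For $s>1$, apply \eqref{eq:linear} at step $s-1$ to $(1+g)/2$ and use \eqref{eq:relation}.

Now fix $\phi\in\Phi$, $1<h<H$, $s\in\{h-1,h\}$ and a unit vector $v$. In \eqref{eq:states}, take $g(x)$ to be the mean of $v^\top\phi_h(x_h,a_h)$ when $\pi$ is started from $x$ at step $s$. Since $v$ is arbitrary, this gives
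\[
\Big\|\sum_{i<j}c_i\,\phi_h(b_i\circ_s\pi)-\phi_h(\pi)\Big\|\le\frac\epsilon2.
\]
Comparing $s=h$ with $s=h-1$ yields $\|\sum_{i<j}c_iD_h(b_i,\pi,\phi)\|\le\epsilon$. By \eqref{eq:conc}, the same sum with $\widehat D_h$ has norm at most $2\epsilon$. So $c$ is a certificate.
\end{proof}

\subsection{Putting It All Together}

Fix $\pi^\star\in\Pi$ and condition on an outcome of the exploration phase that lies in $\cE$. For $t>T_0$, let $\E_t$ denote expectation given the episodes before $t$.

Under $b\circ_{k-1}\unif$, the weight $w_k(\pi)$ lies in $[0,A^2]$ and has mean one, so its second moment is at most $A^2$. By importance weighting, $w_k(\pi)\ell^t_k(x_k,a_k)$ has mean $\E^{b\circ_{k-1}\pi}[\ell^t_k(x_k,a_k)]$. Therefore, for every $\pi\in\Pi$,
\[
\E_t[\hat\ell^t(\pi)]=\widehat V^\pi(\ell^t),\qquad
\eta|\hat\ell^t(\pi)|\le\frac{\eta\,mHA^2}{\epsilon}\le1,\qquad
\eta\,\E_t[\hat\ell^t(\pi)^2]\le\frac{\eta\,m^2H^2A^2}{\epsilon}=H\epsilon.
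\]
Also, $\ln|\Pi|/\eta\le HL/\eta=H^2\epsilon T/m\le H\epsilon T$. Taking expectations in the exponential weights bound (Lemma~\ref{lem:hedge}) gives
\[
\E\Big[\sum_{t>T_0}\Big(\sum_{\pi\in\Pi}p^t(\pi)\widehat V^\pi(\ell^t)-\widehat V^{\pi^\star}(\ell^t)\Big)\Big]\le2H\epsilon T.
\]
By Lemmas~\ref{lem:bias} and~\ref{lem:length}, replacing $\widehat V$ by $V$ costs at most $6\sqrt d\,H^2\epsilon T$. Exploring with probability $\epsilon$ costs at most $H\epsilon T$. By \eqref{eq:T0}, the first $T_0$ episodes cost at most $18dH^2\epsilon T$. Finally, by Lemma~\ref{lem:conc}, the complement of $\cE$ contributes at most $H\le H\epsilon T$. In total,
\[
\Reg_T(\pi^\star)\le\big(2H+6\sqrt d\,H^2+H+18dH^2+H\big)\epsilon T\le28\,dH^2\epsilon T.
\]
This proves Theorem~\ref{thm:main}. \qed

\section{Proof of Corollary~\ref{cor:linear} (Linear Losses)}\label{app:linear}

Let $\bar\ell=\frac1T\sum_t\ell^t$, so that $\sum_tV^\pi(\ell^t)=T\,V^\pi(\bar\ell)$. The optimal value functions for $\bar\ell$ are given by $Q^\star_H=\bar\ell_H$ and
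\[
V^\star_h(x)=\min_aQ^\star_h(x,a),\qquad
Q^\star_h(x,a)=\bar\ell_h(x,a)+\sum_{x'}P_h(x'\mid x,a)V^\star_{h+1}(x')\quad(h<H).
\]
Since $0\le V^\star_{h+1}\le H-h$, Assumptions~\ref{as:lowrank} and~\ref{as:loss} give $Q^\star_h(x,a)=\phi^\star_h(x,a)^\top\theta^\star_h$ with $\|\theta^\star_h\|\le1+(H-h)\sqrt d\le H\sqrt d$.

Choose $\theta_h\in\Theta$ within $1/T$ of $\theta^\star_h$, and let $\pi\in\Pi_{\mathrm{lin}}$ be the greedy policy for $\phi^\star$ and $\theta_1,\dots,\theta_H$. Then $Q^\star_h(x,\pi_h(x))\le V^\star_h(x)+2/T$ for all $x$ and $h$. Backward induction gives $V^\pi(\bar\ell)\le V^\star_1(x_1)+2H/T$, and hence $\Reg_T\le\Reg_T(\pi)+2H$. The claim follows from Theorem~\ref{thm:main}, since $\ln N\le\ln|\Phi|+d\ln(3H\sqrt d\,T)$. \qed

\section{Helper Results}

We use two textbook facts without proof.
\begin{itemize}
\item The average of $n$ independent random variables in $[-R,R]$ differs from its mean by more than $s$ with probability at most $2\exp(-ns^2/(2R^2))$ \citep{hoeffding1963}.
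\item For $0<r\le R$, the ball of radius $R$ in $\R^d$ has an $r$-net of size at most $(3R/r)^d$ \citep[Section~4.2]{vershynin2018}.
\end{itemize}
The next bound is also standard, and we include its proof for completeness.

\begin{lemma}[Exponential weights]\label{lem:hedge}
Let $\eta>0$, let $z^1,\dots,z^K:\Pi\to[-1/\eta,1/\eta]$, and let $p^t(\pi)\propto\exp(-\eta\sum_{i<t}z^i(\pi))$. For every $\pi^\star\in\Pi$,
\[
\sum_{t=1}^K\Big(\sum_\pi p^t(\pi)z^t(\pi)-z^t(\pi^\star)\Big)\le\frac{\ln|\Pi|}{\eta}+\eta\sum_{t=1}^K\sum_\pi p^t(\pi)z^t(\pi)^2.
\]
\end{lemma}

\begin{proof}
Let $W_t=\sum_\pi\exp(-\eta\sum_{i<t}z^i(\pi))$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$ and $\ln(1+y)\le y$,
\[
\ln\frac{W_{t+1}}{W_t}\le-\eta\sum_\pi p^t(\pi)z^t(\pi)+\eta^2\sum_\pi p^t(\pi)z^t(\pi)^2.
\]
Sum over $t$, and use $W_1=|\Pi|$ and $\ln W_{K+1}\ge-\eta\sum_tz^t(\pi^\star)$.
\end{proof}

\end{document}
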